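# A Sharp Threshold for the Separation Principle in Suboptimal Distributed $\mathcal H_2$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much $\mathcal H_2$ performance can be lost when a suboptimal feedback gain and a suboptimal observer gain are designed separately and then combined. We consider regular continuous-time systems of order $n$, and gains whose cost matrices are at most $\alpha>1$ and $\beta>1$ times the optimal ones in the semidefinite order. If $1/\alpha+1/\beta>1$, the combined controller is within the factor
$$\frac{\alpha\beta}{\big(1-\sqrt{(\alpha-1)(\beta-1)}\big)^2}$$
of optimal, and no smaller factor is valid for all $n$. The worst-case factor is $n^{2-o(1)}$ if $1/\alpha+1/\beta=1$, and $e^{\Theta(n)}$ if $1/\alpha+1/\beta<1$. The lower bounds hold for gains computed from the two Riccati inequalities of Jiao, Trentelman and Camlibel. For their distributed protocols, the same threshold and growth rates hold on every fixed connected undirected graph.

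## 1. Introduction

Output feedback protocols for multi-agent systems are commonly built from a feedback gain and an observer gain that are computed independently. For a single system, the separation principle justifies this when both gains are optimal. In a network, one feedback gain has to serve all Laplacian eigenvalues, and it is natural to work with suboptimal gains.

A separation theorem for suboptimal $\mathcal H_2$ control was proved in discrete time in [2]. Jiao, Trentelman and Camlibel [1] obtained a continuous-time version and used it to design distributed protocols. Their gains come from solutions $P$ and $Q$ of two Riccati inequalities, and a trace expression in $P$ and $Q$ bounds the cost. The approach has since been applied to heterogeneous networks [3] and leader-follower networks [4]. In [1, Remark 8] it is recommended to take $P$ and $Q$ small, but it is not determined how small is enough.

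Related questions have been studied by perturbation methods. In [5], the excess cost of a discrete-time observer based controller is bounded quadratically in small errors in the model and the gains. Bounds for robustly designed and reduced order controllers are given in [6] and [7]. These results cover perturbations that we do not consider, but their constants and ranges of validity depend on the system. The optimization landscape of the two gains is studied in [8]. For errors in the plant, Doyle's example [9] rules out any system-independent margin.

In the present paper the plant is known, and we ask for a guarantee that depends only on the quality of each gain in its own design problem. To our knowledge, no such guarantee was available when both gains are inexact. The contributions are as follows.

1. For arbitrary $\alpha$-suboptimal and $\beta$-suboptimal gains of a regular system, we prove the bound in the abstract when $1/\alpha+1/\beta>1$. We prove bounds $O(n^2)$ at this threshold and $e^{O(n)}$ beyond it.
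2. We construct gains of the form used in [1] that approach the first bound, lose a factor of order $(n/\log n)^2$ at the threshold, and lose an exponential factor beyond it. We also show that the trace bound of [1] can exceed the true cost exponentially for $\alpha,\beta$ arbitrarily close to $1$.
3. We transfer the worst-case cost ratios to the protocols of [1], up to a factor that depends only on the graph and the coupling parameter.

The link with harmonic analysis is that $\alpha$-suboptimality bounds the angle between past and future for a certain matrix weight. This angle goes back to Helson and Szegő [10]. See [11] for its relation to powers of a scalar weight, and [12] for matrix weights. For scalar weights, the qualitative content of our Lemma 5 follows from the Helson–Szegő representation. Our examples use the classical power weights, approximated by geometrically spaced poles and zeros as in [13].

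Section 2 collects preliminaries and Section 3 states the problem. Sections 4 and 5 give the upper and lower bounds for a single system. Section 6 treats networks, Section 7 gives an example, and Section 8 concludes.

## 2. Preliminaries

### 2.1 Notation

Inequalities between Hermitian matrices refer to the semidefinite order, and $M^*$ is the conjugate transpose of $M$. The space $\mathcal L_2$ consists of vector or matrix functions on the imaginary axis, with
$$\|f\|^2=\frac1{2\pi}\int\operatorname{tr}(f^*f)\,d\omega .$$
Its subspaces $\mathcal H_2$ and $\mathcal H_2^\perp$ correspond to signals supported on $t>0$ and $t<0$. The orthogonal projections onto them are $\Pi_+$ and $\Pi_-$. The bounded analytic functions on the right and left half-plane form $\mathcal H_\infty$ and $\mathcal H_\infty^-$.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\alpha$ and $\beta$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

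For $\alpha,\beta\ge1$, define $\theta_1,\theta_2\in[0,\pi/2)$ by $\alpha=\sec^2\theta_1$ and $\beta=\sec^2\theta_2$. Then $1/\alpha+1/\beta-1$ has the same sign as $\pi/2-\theta_1-\theta_2$. When it is positive, put
$$\phi(\alpha,\beta):=\sec^2(\theta_1+\theta_2)=\frac{\alpha\beta}{\big(1-\sqrt{(\alpha-1)(\beta-1)}\big)^2}.$$

### 2.2 Weights

A *weight* is a bounded measurable Hermitian matrix function $W$ on the imaginary axis with $W\ge\varepsilon I$ for some $\varepsilon>0$. We write $\|f\|_W=\|W^{1/2}f\|$.

**Definition 1.** A weight $W$ belongs to $\mathcal W(\alpha)$ if $\|\Pi_-f\|_W^2\le\alpha\|f\|_W^2$ for all vector functions $f\in\mathcal L_2$.

Minimizing $\|f_-+\zeta f_+\|_W$ over $\zeta\in\mathbb C$ shows that $W\in\mathcal W(\sec^2\theta)$ if and only if
$$|\langle Wf_-,f_+\rangle|\le\sin\theta\,\|f_-\|_W\|f_+\|_W\qquad(f_-\in\mathcal H_2^\perp,\ f_+\in\mathcal H_2).\tag{1}$$

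We will use spectral factorization [15] and the matrix Nehari theorem [14].

**Proposition 2.**

(i) *Every weight can be written as $W=\Psi_+^*\Psi_+=\Psi_-^*\Psi_-$, with $\Psi_+^{\pm1}\in\mathcal H_\infty$ and $\Psi_-^{\pm1}\in\mathcal H_\infty^-$.*

(ii) *For a bounded matrix function $\Psi$, the operator $f\mapsto\Pi_+\Psi f$ on $\mathcal H_2^\perp$ has norm $\min_{\Xi\in\mathcal H_\infty^-}\|\Psi-\Xi\|_\infty$.*

## 3. Problem Formulation

Consider the system
$$\dot x=Ax+Bu+Ed,\qquad y=C_1x+D_1d,\qquad z=C_2x+D_2u,\tag{2}$$
with $x\in\mathbb R^n$. As in [1], we assume that $(A,B)$ is stabilizable, $(C_1,A)$ is detectable, and
$$D_1E^\top=0,\quad D_2^\top C_2=0,\quad D_1D_1^\top=I,\quad D_2^\top D_2=I.$$
We also assume that no imaginary eigenvalue of $A$ is unobservable from $C_2$ or uncontrollable from $E$. Such a system will be called *regular*.

The design in [1] uses solutions $P,Q>0$ of
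$$\begin{aligned}A^\top P+PA-PBB^\top P+C_2^\top C_2&<0,\\ AQ+QA^\top-QC_1^\top C_1Q+EE^\top&<0.\end{aligned}\tag{3}$$
The corresponding equations have stabilizing solutions $P_\star,Q_\star\ge0$.

For gains $F$ and $G$, put
$$A_F=A+BF,\quad C_F=C_2+D_2F,\quad A_G=A-GC_1,\quad E_G=E-GD_1.$$
Let $\Phi$, $\Phi_F$ and $\Phi_G$ denote $(sI-A)^{-1}$, $(sI-A_F)^{-1}$ and $(sI-A_G)^{-1}$. Suppose that $A_F$ and $A_G$ are Hurwitz. The state feedback cost matrix $P_F\ge P_\star$ and the error covariance $Q_G\ge Q_\star$ are defined by
$$A_F^\top P_F+P_FA_F+C_F^\top C_F=0,\qquad A_GQ_G+Q_GA_G^\top+E_GE_G^\top=0.$$

The controller $\dot{\hat x}=A\hat x+Bu+G(y-C_1\hat x)$, $u=F\hat x$ gives the closed loop transfer matrix
$$T_{F,G}=C_F\Phi_FE-(D_2+C_F\Phi_FB)F\Phi_GE_G,\tag{4}$$
with cost $J(F,G)=\|T_{F,G}\|^2$. Let $J_\star$ be the optimal cost over all internally stabilizing linear time-invariant controllers. By the Youla parametrization [16],
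$$J_\star=\min_{Y\in\mathcal H_2}\big\|T_{F,G}+(D_2+C_F\Phi_FB)\,Y\,(D_1+C_1\Phi_GE_G)\big\|^2.\tag{5}$$

**Definition 3.** A stabilizing gain $F$ is *$\alpha$-suboptimal* if $P_F\le\alpha P_\star$. A stabilizing gain $G$ is *$\beta$-suboptimal* if $Q_G\le\beta Q_\star$. We call $F=-B^\top P$, $G=QC_1^\top$ an *$(\alpha,\beta)$-Riccati pair* if $P,Q>0$ satisfy (3), $P\le\alpha P_\star$ and $Q\le\beta Q_\star$.

The gains of a Riccati pair are stabilizing, with $P_F\le P$ and $Q_G\le Q$. They are therefore $\alpha$-suboptimal and $\beta$-suboptimal. For these gains, [1, Theorem 4] gives
$$J(F,G)\le\mathcal S(P,Q):=\operatorname{tr}(C_1QPQC_1^\top)+\operatorname{tr}(C_2QC_2^\top).\tag{6}$$
It is classical that $J_\star=\mathcal S(P_\star,Q_\star)$.

Next, consider $N\ge2$ copies of (2) on a connected simple undirected graph with edge weights $a_{ij}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The protocol of [1] is
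$$\dot w_i=A_Gw_i+\sum_ja_{ij}\big(B(u_i-u_j)+G(y_i-y_j)\big),\qquad u_i=Fw_i.$$
Its cost $J_L(F,G)$ is the squared $\mathcal H_2$ norm from the stacked disturbances to $(L^{1/2}\otimes I)\mathbf z$, where $\mathbf z$ stacks the outputs $z_i$. By [1, Lemma 5], if $A_G$ and $A+\lambda_iBF$, $i\ge2$, are Hurwitz, then the protocol synchronizes the network and
$$J_L(F,G)=\sum_{i=2}^N\lambda_iJ(\lambda_iF,G)\ \ge\ \operatorname{tr}(L)J_\star.\tag{7}$$

In [1, Theorem 7] one fixes $0<c<2/\lambda_N^2$ and takes $F=-cB^\top P$ and $G=QC_1^\top$. Here $Q>0$ is as in (3), and $P>0$ satisfies
$$A^\top P+PA-\mu PBB^\top P+\lambda_NC_2^\top C_2<0,\qquad\mu:=\min_{i\ge2}(2c\lambda_i-c^2\lambda_i^3).\tag{8}$$
The minimum is attained at $i=2$ or $i=N$, which gives the two cases of that theorem. Let $P_c$ be the stabilizing solution of the equation corresponding to (8).

**Problem 1.** Let $\alpha,\beta>1$. Determine the growth in $n$ of the smallest constants $\Gamma_n$ and $\Gamma_n^L$ such that, for all regular systems of order $n$:

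- $J(F,G)\le\Gamma_nJ_\star$ for every $(\alpha,\beta)$-Riccati pair;
- $J_L(F,G)\le\Gamma_n^L\operatorname{tr}(L)J_\star$ for every protocol designed as above with $P\le\alpha P_c$ and $Q\le\beta Q_\star$.

We first treat a single system. The upper bounds will hold for all suboptimal gains, whether or not they come from (3).

## 4. Upper Bounds for Linear Systems

The first lemma associates a weight with a suboptimal gain.

**Lemma 4.** *Let $F$ be $\alpha$-suboptimal. There is a square stable rational matrix $U$ of degree at most $n$, with $U(\infty)=I$, such that*
$$UD_2=D_2+C_F\Phi_FB,\quad U^{-1}\in\mathcal H_\infty^-,\quad U^{-1}C_F\Phi_F\in\mathcal H_2^\perp,\quad U^*U\in\mathcal W(\alpha).$$

*Proof.* Put $F_\star=-B^\top P_\star$, $A_\star=A_{F_\star}$, $C_\star=C_{F_\star}$ and $\Delta=F-F_\star$. Then
$$\begin{gathered}A_F=A_\star+B\Delta,\qquad C_F=C_\star+D_2\Delta,\\ A_\star^\top P_\star+P_\star A_\star+C_\star^\top C_\star=0,\qquad P_\star B+C_\star^\top D_2=0.\end{gathered}\tag{9}$$
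Since $P_\star\le P_F\le\alpha P_\star$, the matrices $P_\star$ and $P_F$ have the same kernel. It is the unobservable subspace of both $(C_\star,A_\star)$ and $(C_F,A_F)$, so $\Delta$ vanishes on it. Factoring out this subspace preserves (9) and the relevant transfer matrices. We may thus assume $P_\star>0$. If the quotient is trivial, take $U=I$.

Let $\hat B=-P_\star^{-1}C_\star^\top$ and $U=I+C_F\Phi_F\hat B$. By (9), $\hat BD_2=B$, which gives the first claim. Moreover,
$$A^\times:=A_F-\hat BC_F=A_\star-\hat BC_\star=-P_\star^{-1}A_\star^\top P_\star$$
has all its eigenvalues in the open right half-plane. The second and third claims follow from
$$U^{-1}=I-C_F(sI-A^\times)^{-1}\hat B,\qquad U^{-1}C_F\Phi_F=C_F(sI-A^\times)^{-1}.$$

For the last claim, drive $\dot x=A_Fx+\hat Bf$, $z=C_Fx+f$ by a square integrable input $f$ on $\mathbb R$. Then $\dot x=A_\star x+\hat B(z-C_\star x)$, and (9) gives
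$$\tfrac{d}{dt}\,x^*P_\star x=|z-C_\star x|^2-|z|^2.$$
Hence the output energy on $t>0$ is at least $x(0)^*P_\star x(0)$. Now set $f$ to zero on $t>0$. This changes neither $x(0)$ nor the output on $t<0$. The output energy on $t>0$ becomes $x(0)^*P_Fx(0)\le\alpha\,x(0)^*P_\star x(0)$. Thus $\|U\Pi_-f\|^2\le\alpha\|Uf\|^2$. ∎

The next lemma shows that the angles $\theta_1$ and $\theta_2$ at most add when two weights are combined.

**Lemma 5.** *Let $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$. If $W_1\in\mathcal W(\alpha)$ and $W_2\in\mathcal W(\beta)$, then $W_1\otimes W_2\in\mathcal W(\phi(\alpha,\beta))$.*

*Proof.* We begin with the Helson–Szegő argument for a single weight $W\in\mathcal W(\sec^2\theta)$. By (1) and Proposition 2, there is $\Xi\in\mathcal H_\infty^-$ with $\|\Psi_+\Psi_-^{-1}-\Xi\|_\infty\le\sin\theta$. Put
$$M=\sec\theta\;\Psi_+^*\Xi\Psi_-\in\mathcal H_\infty^-,\qquad Z=W^{-1/2}MW^{-1/2}.$$
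The matrices $\Psi_\pm W^{-1/2}$ are unitary, so $\|I-\cos\theta\,Z\|_\infty\le\sin\theta$. Expanding squares shows that this bound is equivalent to each of the following inequalities holding for all $f\in\mathcal L_2$:
$$\cos\theta\,\big(\|f\|^2+\|Zf\|^2\big)\le2\operatorname{Re}\langle Zf,f\rangle,\tag{10}$$
$$\|(Z-I)f\|\le\tan(\theta/2)\,\|(Z+I)f\|.\tag{11}$$

Apply this construction to $W_1$ and $W_2$, obtaining $M_j$ and $Z_j$. Let $Z_j$ act on the $j$th factor of the tensor product. Then $Z_1$ and $Z_2$ commute, and they satisfy (11) with constants $t_j=\tan(\theta_j/2)$. For $Z=Z_1Z_2$ we have
$$\begin{aligned}2(Z-I)&=(Z_1-I)(Z_2+I)+(Z_2-I)(Z_1+I),\\ 2(Z+I)&=(Z_1+I)(Z_2+I)+(Z_1-I)(Z_2-I).\end{aligned}$$
With $g=(Z_1+I)(Z_2+I)f$, it follows that
$$2\|(Z-I)f\|\le(t_1+t_2)\|g\|,\qquad2\|(Z+I)f\|\ge(1-t_1t_2)\|g\|.$$
By the addition formula for the tangent, $Z$ satisfies (11), and hence (10), with $\theta=\theta_1+\theta_2<\pi/2$.

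Finally, let $W=W_1\otimes W_2$, $f_-\in\mathcal H_2^\perp$, $f_+\in\mathcal H_2$ and $f=W^{1/2}f_-$. Then $Zf=W^{-1/2}(M_1\otimes M_2)f_-$ is orthogonal to $W^{1/2}f_+$. Therefore
$$2\operatorname{Re}\langle Zf,f\rangle=2\operatorname{Re}\langle Zf,W^{1/2}(f_-+f_+)\rangle\le\cos\theta\,\|Zf\|^2+\sec\theta\,\|f_-+f_+\|_W^2.$$
Together with (10), this gives $\|f_-\|_W^2\le\sec^2\theta\,\|f_-+f_+\|_W^2$. ∎

At and beyond the threshold we also need the order of the system. Estimates of the following type occur in balanced stochastic truncation [17]. We give a direct proof.

**Lemma 6.** *The weight $W=U^*U$ of Lemma 4 satisfies $e^{-bn}I\le W\le e^{bn}I$, where $b=8+4\log\alpha$.*

*Proof.* For a constant unit vector $v$, the scalar weight $w=v^*Wv$ belongs to $\mathcal W(\alpha)$. Write $w=|h|^2$, where $h$ is a quotient of two monic complex Hurwitz polynomials of the same degree, at most $n$.

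For $\operatorname{Re}s_0>0$, let $f_-=\sqrt{2\operatorname{Re}s_0}/(s-s_0)$. Then $\|f_-\|_w^2$ is the Poisson integral $\tilde w(s_0)$ of $w$, and
$$\min_{f_+\in\mathcal H_2}\|f_-+f_+\|_w=\|\Pi_-(hf_-)\|=|h(s_0)|.$$
Hence $|h|^2\le\tilde w\le\alpha|h|^2$ on the right half-plane.

Fix $\omega$ and put $\xi(t)=\log|h(i\omega+e^t)|$. The Poisson kernels at $i\omega+e^t$ and $i\omega+e^{t'}$ differ by a factor of at most $e^{|t-t'|}$, so
$$2|\xi(t)-\xi(t')|\le|t-t'|+\log\alpha.\tag{12}$$

The derivative $\xi'$ is a sum of at most $2n$ terms $\pm\operatorname{Re}\frac{e^t}{e^t+\zeta}$ with $\operatorname{Re}\zeta>0$, half of them with each sign. Each fraction differs from the indicator of $\{t>\log|\zeta|\}$ by at most $e^{-|t-\log|\zeta||}$. Thus $\xi'=m+\epsilon$, where $\int|\epsilon|\le4n$ and $m$ is an integer-valued step function. The set where $m\neq0$ consists of at most $2n$ bounded intervals of constancy.

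On such an interval $I$, the increment $\delta$ of $\xi$ satisfies $|I|\le|\delta|+\int_I|\epsilon|$. By (12), $|\delta|\le\int_I|\epsilon|+\log\alpha$. Elsewhere $\xi'=\epsilon$. Since $\xi(+\infty)=0$, summing the increments gives $\big|\log|h(i\omega)|\big|\le4n+2n\log\alpha$. ∎

**Theorem 7.** *Consider a regular system of order $n$, and let $\alpha,\beta\geq1$. Let $F$ be $\alpha$-suboptimal, let $G$ be $\beta$-suboptimal, and put $b=8+4\log\alpha$.*

(i) *If $1/\alpha+1/\beta>1$, then $J(F,G)\le\phi(\alpha,\beta)J_\star$.*

(ii) *If $1/\alpha+1/\beta=1$, then $J(F,G)\le4\alpha\beta e^{2b}n^2J_\star$.*

(iii) *In all cases, $J(F,G)\le\beta e^{2bn}J_\star$.*

*Proof.* Take $U$ from Lemma 4. Apply the same lemma to the dual system with gain $-G^\top$, and call the resulting matrix $V^\top$. Then
$$D_1V=D_1+C_1\Phi_GE_G,\qquad V^{-1}\in\mathcal H_\infty^-,\qquad\Phi_GE_GV^{-1}\in\mathcal H_2^\perp.$$
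By (4),
$$X:=U^{-1}T_{F,G}V^{-1}=(U^{-1}C_F\Phi_F)EV^{-1}-D_2F(\Phi_GE_GV^{-1})\in\mathcal H_2^\perp.$$
By (5),
$$J(F,G)=\|UXV\|^2,\qquad J_\star=\min_{Y\in\mathcal H_2}\|U(X+D_2YD_1)V\|^2.$$
If the rows of $X$ are stacked into a vector, $\|UXV\|$ becomes the norm with weight $W_1\otimes W_2$. Here $W_1=U^*U\in\mathcal W(\alpha)$ and $W_2=(V^\top)^*V^\top\in\mathcal W(\beta)$. Lemma 5 now gives (i).

For the other cases we interpolate as in [18]. The analytic operator family $W_1^{\zeta/2}\Pi_-W_1^{-\zeta/2}$ has norm at most $1$ on $\operatorname{Re}\zeta=0$, and at most $\sqrt\alpha$ on $\operatorname{Re}\zeta=1$. By the three lines theorem, $W_1^t\in\mathcal W(\alpha^t)$ for $0\le t\le1$. By Lemma 6,
$$e^{-bn(1-t)}W_1^t\le W_1\le e^{bn(1-t)}W_1^t.$$
Lemma 5 therefore yields
$$J(F,G)\le e^{2bn(1-t)}\phi(\alpha^t,\beta)J_\star\qquad\text{whenever }\alpha^{-t}+\beta^{-1}>1.$$
Taking $t=0$ gives (iii).

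In case (ii), take $t=1-1/n$. By convexity, $(\alpha^t-1)(\beta-1)\le t(\alpha-1)(\beta-1)=t$. Hence $\phi(\alpha^t,\beta)\le\alpha\beta/(1-\sqrt t)^2\le4\alpha\beta n^2$. ∎

## 5. Lower Bounds for Linear Systems

A *test system* is a single-input single-output system (2) with
$$A=\operatorname{diag}(p_1,\dots,p_n),\quad B=\mathbf 1_n,\quad C_1=(\rho_1,\dots,\rho_n),\quad E=0,\quad C_2=0,\quad D_1=D_2=1.$$
Here the $p_j>0$ are distinct and all $\rho_j\ne0$. A test system is regular, and $P_\star,Q_\star>0$. For stabilizing gains, put
$$S_F=\frac1{1-F\Phi B}=\frac{\det(sI-A)}{\det(sI-A_F)},\qquad S_G=\frac1{1+C_1\Phi G}=\frac{\det(sI-A)}{\det(sI-A_G)}.$$

Let $\Theta=\operatorname{diag}(\rho_1,\dots,\rho_n)$. The map $P\mapsto\Theta^{-1}P\Theta^{-1}$ takes $P_\star$ to $Q_\star$, and takes solutions of the first inequality in (3) to solutions of the second. If $\tilde F$ is a stabilizing feedback gain and $G=-\Theta^{-1}\tilde F^\top$, then $A_G=\Theta^{-1}A_{\tilde F}^\top\Theta$. Consequently,
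$$S_G=S_{\tilde F},\qquad Q_G=\Theta^{-1}P_{\tilde F}\Theta^{-1},\qquad F\Phi G=\sum_j\frac{F_j\tilde F_j}{\rho_j(p_j-s)}.\tag{13}$$
All entries $F_j$ and $\tilde F_j$ are nonzero, since otherwise $p_j$ would remain a closed loop eigenvalue.

For a scalar weight $w$ and $0\ne X\in\mathcal H_2^\perp$, define
$$R(w,X)=\frac{\|X\|_w^2}{\min_{Y\in\mathcal H_2}\|X+Y\|_w^2}.$$

**Lemma 8.** *Let $F$ and $G$ be stabilizing gains for a test system.*

(i) *If $|S_F|=|h|$ on the imaginary axis, where $h\in\mathcal H_\infty$ and $|\arg h|\le\vartheta/2<\pi/4$, then $F$ is $\sec^2\vartheta$-suboptimal.*

(ii) *We have $J(F,G)/J_\star=R(|S_FS_G|^2,F\Phi G)$.*

*Proof.* We have $\bar h^2\in\mathcal H_\infty^-$ and $\big||h|^2-\cos\vartheta\,\bar h^2\big|\le\sin\vartheta\,|h|^2$. Thus (1) holds, and $|S_F|^2\in\mathcal W(\sec^2\vartheta)$. From the initial state $x_0$, the input $u=Fx+v$ has transform $S_F(F\Phi x_0+v)$, where $F\Phi x_0\in\mathcal H_2^\perp$. The choice $v=0$ has cost $x_0^\top P_Fx_0$, and some $v\in\mathcal H_2$ has cost $x_0^\top P_\star x_0$. This proves (i).

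For a test system, the expression inside the norm in (5) equals $S_F(F\Phi G+Y)S_G$. This proves (ii). ∎

We now approximate fractional powers. For an integer $k\ge1$ and $0<\tau\le1$, put $\ell=k\tau$ and
$$r(s)=\frac{s+1}{s+e^\ell},\qquad h_\gamma(s)=\prod_{j=0}^{k-1}\frac{s+e^{j\tau}}{s+e^{(j+\gamma)\tau}},\qquad\sigma_t(s)=\tau\sum_{j=0}^{k-1}\frac{e^{(j+t)\tau}}{s+e^{(j+t)\tau}}.$$
The logarithms of $r$ and $h_\gamma$ are taken to vanish at infinity.

**Lemma 9.** *On the imaginary axis, for $t,\gamma\in[0,1]$,*
$$|\sigma_t+\log r|\le\frac{\pi\tau}2,\qquad|\operatorname{Im}\sigma_t|\le\frac\pi2(1+e^{-1/\tau}),\tag{14}$$
$$|\log h_\gamma-\gamma\log r|\le\frac{\pi\tau}2,\qquad|\arg h_\gamma|\le\frac{\pi\gamma}2(1+e^{-1/\tau}).\tag{15}$$

*Proof.* By continuity we may assume $\omega\ne0$. The function $\psi(x)=e^x/(i\omega+e^x)$ traverses a semicircle of length $\pi/2$. Since $\sigma_t$ is a Riemann sum with mesh $\tau$ for $\int_0^\ell\psi\,dx=-\log r$, the first bound follows.

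Next, $|\operatorname{Im}\psi(x)|=\frac12\operatorname{sech}(x-\log|\omega|)$. Poisson summation gives
$$\tau\sum_{j\in\mathbb Z}\operatorname{sech}(j\tau+x)\le\pi\sum_{m\in\mathbb Z}\operatorname{sech}(\pi^2m/\tau)\le\pi(1+e^{-1/\tau}),$$
which proves the second bound. Finally, (15) follows from $\log h_\gamma=-\int_0^\gamma\sigma_t\,dt$. ∎

Pole placement already gives suboptimal gains with $|S_F|=|h_\gamma|$. The next lemma adds fast modes so that essentially the same weights arise from solutions of (3).

**Lemma 10.** *Let $\gamma_1,\gamma_2>0$ be such that $\vartheta_i:=\pi\gamma_i(1+e^{-1/\tau})<\pi/2$ and*
$$(1+20/k)\sec^2\vartheta_1<\alpha,\qquad(1+20/k)\sec^2\vartheta_2<\beta.\tag{16}$$
*Let $X\ne0$ be a real linear combination of the functions $1/(e^{j\tau}-s)$, $0\le j\le k$. For every $n\ge2k+1$, there is a test system of order $n$ with an $(\alpha,\beta)$-Riccati pair such that*
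$$J(F,G)/J_\star\ge(1+1/k)^{-3}R(w,X),\qquad w:=|h_{\gamma_1}h_{\gamma_2}|^2.$$

*Proof.* Let the eigenvalues of $A$ be $e^{j\tau}$ for $0\le j\le k$, and $\Omega e^j$ for $0\le j<n-k-1$, where $\Omega>e^\ell$. Write $h=h_{\gamma_1}$ and
$$\eta(s)=\frac1{\sqrt k}\sum_{j=0}^{k-1}\frac{\Omega e^j}{s+\Omega e^j}.$$
By (14) with mesh $1$, we have $|\eta-\bar\eta|^2\le19/k$. As $\Omega\to\infty$, $\eta\to\sqrt k$ uniformly on bounded frequency intervals. Also, $|h|$ is bounded away from zero and tends to $1$ at infinity. For large $\Omega$ we thus have
$$|\eta-\bar\eta|^2\le(20/k)|h|^2\quad\text{on the whole imaginary axis.}\tag{17}$$

Choose $F_0$ to move $e^{j\tau}$ to $-e^{(j+\gamma_1)\tau}$ for $0\le j<k$, and every other eigenvalue $p$ to $-p$. Then $|S_{F_0}|=|h|$. By Lemma 8 and (15), $P_{F_0}\le\sec^2\vartheta_1\,P_\star$.

The poles of $\eta$ are cancelled by zeros of $1/S_{F_0}$. Hence $\eta/S_{F_0}=C_0\Phi B$ for a real row vector $C_0$. Let $P$ be the stabilizing solution of
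$$A^\top P+PA-PBB^\top P+C_0^\top C_0=0.\tag{18}$$
To bound $P$, use the feedback $F_0$ in the linear quadratic problem associated with (18). For an initial state $x_0$, put $f=F_0\Phi x_0\in\mathcal H_2^\perp$. The input is $S_{F_0}f$, and the penalized output is
$$C_0\Phi_{F_0}x_0=C_0\Phi x_0+\eta f=\Pi_+\big((\eta-\bar\eta)f\big).$$
The last equality holds because the left side lies in $\mathcal H_2$, while $C_0\Phi x_0$ and $\bar\eta f$ lie in $\mathcal H_2^\perp$. From (17) and (16) we obtain
$$P_\star\le P\le(1+20/k)P_{F_0}<\alpha P_\star.$$

For $F=-B^\top P$, Kalman's identity [19] states that $|1-F\Phi B|^2=1+|C_0\Phi B|^2$. It gives
$$|S_F|^2=\frac{|h|^2}{|h|^2+|\eta|^2}.\tag{19}$$
Repeat the construction with $\gamma_2$, obtaining $\tilde P<\beta P_\star$ and $\tilde F=-B^\top\tilde P$. Put $Q=\Theta^{-1}\tilde P\Theta^{-1}$, so that $Q<\beta Q_\star$ and $G=QC_1^\top=-\Theta^{-1}\tilde F^\top$.

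By (13) and (19), the weight $w_\Omega=|S_FS_G|^2$ is independent of $\Theta$ and bounded by $1$. As $\Omega\to\infty$, it converges pointwise to a weight between $w/(k+1)^2$ and $w/k^2$. Dominated convergence, applied for each fixed $Y$, gives
$$\liminf_{\Omega\to\infty}R(w_\Omega,X)\ge(1+1/k)^{-2}R(w,X).$$
Fix a sufficiently large $\Omega$. By (13), the $\rho_j$ can be chosen to make $F\Phi G$ arbitrarily close to $X$ in $\mathcal L_2$. Lemma 8 then gives the claimed inequality, strictly.

Finally, add $\varepsilon I$ to the constant term of (18) and of its counterpart for $\tilde P$. The resulting $P$ and $Q$ satisfy (3). By continuity, the other strict inequalities persist for small $\varepsilon>0$. ∎

**Theorem 11.** *Let $\alpha,\beta>1$. The following hold for all sufficiently large $n$, and the lower bounds are realized by test systems.*

(i) *If $1/\alpha+1/\beta>1$, then $\phi(\alpha,\beta)-o(1)\le\Gamma_n\le\phi(\alpha,\beta)$.*

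(ii) *If $1/\alpha+1/\beta=1$, then $(n/\log n)^2\lesssim\Gamma_n\lesssim n^2$.*

(iii) *If $1/\alpha+1/\beta<1$, then $\log\Gamma_n\asymp n$.*

*Proof.* The upper bounds follow from Theorem 7. For the lower bounds we apply Lemma 10 with $k=2\lfloor(n-1)/4\rfloor$. Write $\theta=\theta_1+\theta_2$ and $\gamma=\gamma_1+\gamma_2$. By (15), $w\asymp|r|^{2\gamma}$.

In cases (i) and (ii), take $\tau=1/\log k$, so that $\ell=k/\log k$, and take $\gamma_i=\theta_i/\pi-1/\ell$. Then $\vartheta_i\le\theta_i-1/\ell$. Since $\theta_i>0$ and $1/k=o(1/\ell)$, condition (16) holds for large $k$. We will use the function
$$q(\omega)=\frac1{|1+i\omega|\,|e^\ell+i\omega|}.$$
It satisfies $\int q\,d\omega\asymp\ell e^{-\ell}$. The contribution from outside the band $\ell\le|\omega|\le e^\ell/\ell$ is $O(e^{-\ell}\log\ell)$.

*Case (i).* Here $\gamma<1/2$. Take
$$X(s)=\frac1{(e^\ell-s)\,h_{\gamma+1/2}(-s)},\qquad Y(s)=\sin\theta\,X(-s)\in\mathcal H_2.$$
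By (15), $w|X|^2\asymp q$. Hence the band carries a fraction $1-o(1)$ of $\|X\|_w^2$.

On the band, $\arg r\to\pm\pi/2$ and $\arg(e^\ell+i\omega)\to0$ uniformly. By (15), $2\arg X\to\pm(\theta+\pi/2)$ there. Since $Y=\sin\theta\,\bar X$ on the axis,
$$\frac{|X+Y|}{|X|}=\big|e^{2i\arg X}+\sin\theta\big|\to\cos\theta$$
uniformly on the band. Elsewhere this quotient is at most $2$. Hence $R(w,X)\ge\sec^2\theta-o(1)$.

*Case (ii).* Here $2\gamma=1-4/\ell$ and $e^{-\ell}\le|r|\le1$, so $w\asymp|r|$. Let $\epsilon_j=1$ for $j<k/2$ and $\epsilon_j=-1$ otherwise. Take
$$X(s)=\tau\sum_{j=0}^{k-1}\frac{\epsilon_j}{e^{j\tau}-s},\qquad Y(s)=X(-s).$$
Since $\sum_j\epsilon_j=0$, the Riemann sum estimate of Lemma 9, applied to each half of the sum, gives on the axis
$$sX(s)=\tau\sum_j\frac{\epsilon_je^{j\tau}}{e^{j\tau}-s}=\log\frac{e^{\ell/2}-s}{1-s}-\log\frac{e^\ell-s}{e^{\ell/2}-s}+O(1).\tag{20}$$
The imaginary part of (20) is $\omega\operatorname{Re}X$, and it is bounded. Also $|X|\le\tau/(1-e^{-\tau})\le2$. Thus $|X+Y|=2|\operatorname{Re}X|\lesssim1/|1+i\omega|$, and
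$$\|X+Y\|_w^2\lesssim\int q\,d\omega\lesssim\ell e^{-\ell}.$$
For $e^{\ell/4}\le\omega\le e^{\ell/2}$, the real part of (20) is $-\log\omega+O(1)$, and $w\asymp\omega e^{-\ell}$. Integration over this interval gives $\|X\|_w^2\gtrsim\ell^3e^{-\ell}$. Hence $R(w,X)\gtrsim\ell^2\asymp(n/\log n)^2$.

*Case (iii).* Now $\theta>\pi/2$. Fix $0<\gamma_i<\theta_i/\pi$ with $\gamma>1/2$, and then fix $\tau$ so that $\vartheta_i<\theta_i$. Condition (16) holds for large $k$. Take $X=1/(1-s)$ and $Y=1/(1+s)$. The frequencies $\omega\ge e^\ell$ give $\|X\|_w^2\gtrsim e^{-\ell}$. Since $\gamma<1$,
$$\|X+Y\|_w^2\lesssim e^{-2\gamma\ell}\int(1+\omega^2)^{\gamma-2}d\omega\lesssim e^{-2\gamma\ell}.$$
Hence $R(w,X)\gtrsim e^{(2\gamma-1)\tau k}$. ∎

The same construction shows that Theorem 7(i) cannot be obtained by estimating the trace bound (6).

**Proposition 12.** *For all $\alpha,\beta>1$ there is $\kappa>0$ with the following property. For all large $n$, some test system of order $n$ has an $(\alpha,\beta)$-Riccati pair with $\mathcal S(P,Q)\ge e^{\kappa n}J_\star$. If $1/\alpha+1/\beta>1$, this pair satisfies*
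$$\mathcal S(P,Q)\ge e^{\kappa n}J(F,G)/\phi(\alpha,\beta).$$

*Proof.* Use the construction of Lemma 10 with $k=\lfloor(n-1)/2\rfloor$, $\tau=1$, $p_1=1$, and small fixed $\gamma_1,\gamma_2$. We have $\mathcal S(P,Q)\ge G^\top P_\star G$ and $J_\star=G_\star^\top P_\star G_\star$, where $G_\star=-\Theta^{-1}F_\star^\top$. Take $\rho_1=1$ and let the other $\rho_j$ tend to infinity. The quotient of these two quadratic forms tends to
$$(\tilde F_1/F_{\star,1})^2=|g(1)|^{-2},\qquad g:=\frac{1-F_\star\Phi B}{1-\tilde F\Phi B}=\frac{\det(sI+A)}{\det(sI-A_{\tilde F})}.$$
The function $g$ is stable, and $|g|=|S_{\tilde F}|$ on the axis. The Poisson inequality, (19) and (15) give
$$\limsup_{\Omega\to\infty}|g(1)|^2\le\frac1\pi\int\frac{|h_{\gamma_2}|^2}{1+\omega^2}\,d\omega\lesssim e^{-2\gamma_2k},$$
where we used $\gamma_2<1/2$. Choosing $\Omega$, the $\rho_j$ and $\varepsilon$ in this order proves the first claim. The second follows from Theorem 7(i). ∎

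**Remark 13.** The conditions $E=0$ and $C_2=0$ are not essential. The matrix inequalities in Lemma 10 are strict, so the lower bounds persist after adding small process noise and a small state penalty in separate channels. The examples do rely on poles and sensor coefficients that are spread over many orders of magnitude.

## 6. The Threshold for Multi-Agent Systems

In a network, the feedback gain is multiplied by each nonzero Laplacian eigenvalue. For gains obtained from (3), the effect of this scaling is bounded independently of the system.

**Lemma 14.** *Let $P>0$ satisfy the first inequality in (3), let $F=-B^\top P$, and let $A_G$ be Hurwitz. For real $a$ with $|a|<1$, the gain $F_a=F/(1-a)$ is stabilizing and*
$$(1+|a|)^{-2}J(F,G)\le J(F_a,G)\le(1-|a|)^{-2}J(F,G).$$

*Proof.* Since $1/(1-a)>1/2$, the matrix $P$ satisfies a strict Lyapunov inequality for $A+BF_a$.

Along $\dot x=Ax+Bu$ with $u=Fx+v$, inequality (3) gives
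$$\tfrac d{dt}\,x^\top Px+|C_2x+D_2u|^2\le|v|^2.$$
Hence $H=D_2+C_F\Phi_FB$ satisfies $\|H\|_\infty\le1$.

The feedback $u=F_a\hat x$ can be written as $u=F\hat x+au$. The additional input $au$ does not affect the estimation error, and $u=D_2^\top z$. Therefore
$$T_{F_a,G}=T_{F,G}+aHD_2^\top T_{F_a,G}.$$
Both bounds follow from the triangle inequality. ∎

With $\mu$ as in (8), define
$$\nu=\mu\lambda_N,\qquad a_i=1-\frac{\mu}{c\lambda_i},\qquad K=\nu^{-1}\max_{i\ge2}(1-|a_i|)^{-2}.$$
We have $0<\nu\le2c\lambda_N^2-c^2\lambda_N^4\le1$. Also $|a_i|<1$, because $0<\mu<2c\lambda_i$. Thus $K$ is finite, and it depends only on $L$ and $c$.

**Theorem 15.** *Fix a connected undirected graph, $0<c<2/\lambda_N^2$, and $\alpha,\beta>1$. For every $n$,*
$$K^{-1}\Gamma_n\le\Gamma_n^L\le K\Gamma_n.$$
*Consequently:*

(i) *if $1/\alpha+1/\beta>1$, then $\Gamma_n^L\le K\phi(\alpha,\beta)$ for all $n$;*

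(ii) *if $1/\alpha+1/\beta=1$, then $\Gamma_n^L=n^{2-o(1)}$;*

(iii) *if $1/\alpha+1/\beta<1$, then $\Gamma_n^L=e^{\Theta(n)}$.*

*For a complete graph with equal weights and $c=\lambda_N^{-2}$, we have $\Gamma_n^L=\Gamma_n$.*

*Proof.* Replace $C_2$ by $\sqrt\nu\,C_2$, and mark the costs of the modified system with a hat. Since $D_2^\top C_2=0$, every stabilizing controller satisfies $\hat J\le J\le\hat J/\nu$. The same therefore holds for the optimal costs.

Multiplying (8) by $\mu$ gives the first inequality in (3) for the modified system and the matrix $\mu P$. The corresponding stabilizing solution is $\mu P_c$. Thus the protocols in Problem 1 correspond exactly to the $(\alpha,\beta)$-Riccati pairs $\hat F=-\mu B^\top P$, $G=QC_1^\top$ of the modified system. Every regular system occurs as a modified system.

We have $\lambda_iF=\hat F/(1-a_i)$ and $(1+|a_i|)^{-2}\ge(1-|a_i|)^2$. Lemma 14 therefore gives
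$$K^{-1}\frac{\hat J(\hat F,G)}{\hat J_\star}\le\frac{J(\lambda_iF,G)}{J_\star}\le K\frac{\hat J(\hat F,G)}{\hat J_\star}.$$
Average these inequalities with weights $\lambda_i/\operatorname{tr}(L)$, use (7), and take suprema. This proves the first claim, and (i)–(iii) follow from Theorems 7 and 11.

For the complete graph with $c=\lambda_N^{-2}$, we have $\nu=1$ and $a_i=0$, so $K=1$. ∎

**Remark 16.** The growth in (ii) and (iii) is caused by the inexact Riccati solutions, and not by the choice of the benchmark $\operatorname{tr}(L)J_\star$. For the same agents and graph, solutions within a factor $3/2$ of $P_c$ and $Q_\star$ give a cost of at most $9K\operatorname{tr}(L)J_\star$, for every $n$.

## 7. Example

If $\alpha=\beta<2$, then $\phi(\alpha,\alpha)=\alpha^2/(2-\alpha)^2$. Two gains that are each within $10\%$ of optimal are therefore jointly within $50\%$ of optimal, for every regular system.

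The failure beyond the threshold can be seen in a simple pole placement design. Take the test system with
$$A=\operatorname{diag}(1,2,\dots,n),\qquad C_1=(1,\rho,\dots,\rho).$$
The optimal gains place the regulator and observer poles at $-1,\dots,-n$. Let $F$ and $G=-\Theta^{-1}F^\top$ place them at $-j-\frac13$ instead. Then $|S_F|=|S_G|=|h|$, where
$$h(s)=\prod_{j=1}^n\frac{s+j}{s+j+1/3},\qquad\log h(s)=-\int_0^{1/3}\sum_{j=1}^n\frac{dt}{s+j+t}.$$
Since $\sum_{j\ge1}|\omega|/(\omega^2+j^2)\le\pi/2$, we have $|\arg h|\le\pi/6$. By Lemma 8 and (13), both gains are $4$-suboptimal for all $n$ and all $\rho\neq0$.

As $\rho\to\infty$, $F\Phi G$ tends to a nonzero multiple of $1/(1-s)$. Hence
$$\frac{J(F,G)}{J_\star}\to\frac1{\pi\,h(1)^4}\int\frac{|h(i\omega)|^4}{1+\omega^2}\,d\omega.$$
The formula for $\log h$ gives $h(1)\asymp n^{-1/3}$, and $|h(i\omega)|\ge e^{-1/3}$ for $|\omega|\ge n$. The limit is thus at least a constant times $n^{1/3}$. By Theorem 7(i), keeping either gain optimal would have bounded the ratio by $4$.

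## 8. Conclusion

For regular systems, separately designed $\alpha$-suboptimal and $\beta$-suboptimal gains admit a system-independent $\mathcal H_2$ guarantee exactly when $1/\alpha+1/\beta>1$. The best constant is then $\phi(\alpha,\beta)$. Restricting the gains to those obtained from the Riccati inequalities of [1] improves neither the threshold nor the constant. The same threshold governs the distributed design of [1] on every fixed connected undirected graph.

We have not closed the factor $\log^2n$ between the bounds at the threshold. The exact exponential rate beyond it and the exact constant on general graphs also remain open.
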